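\documentclass[a4paper,10pt,onecolumn]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\tr{\mathop{\rm Tr}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\def\dv{\mathop{\rm div}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{\LARGE\bf Exact Stability Conditions for Quantum Systems with a Coupling Operator Nonlinear in Nondemolition Quadratures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies linear quantum systems whose coupling operators are perturbed by a smooth function of the position quadratures with bounded first and second derivatives. Any finite number of modes and fields is allowed, but the nominal system must have a form which makes these quadratures nondemolition variables. A dissipativity assumption is also made, which follows from a sector bound and two strict bounded real conditions. The state is shown to converge exponentially in trace norm to a unique steady state if and only if the top Lyapunov exponent of an associated classical system is negative. Mean square stability is equivalent to a second moment condition on the same classical system, and is a strictly stronger property. The results are then applied to $n$ identical resonant cavities with sector gain less than one. All perturbations with a given slope bound leave this system exponentially stable if and only if $n=1$ or the slope bound is at most one.
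\end{abstract}

\section{Introduction}\label{sec:intro}
Absolute stability theory asks when a linear system remains stable in the presence of a sector bounded nonlinearity. For open quantum systems described by a triple $(S,L,H)$, this question has been approached through the dissipativity theory of \cite{JG10}. Perturbations of the Hamiltonian $H$ are treated in \cite{PUJa,JPU,SVP}. In \cite{PUJ}, Petersen, Ugrinovskii and James considered a coupling operator $L=L_1+f(\zeta)$, where $f$ satisfies a sector bound and has bounded first and second derivatives. Using a quadratic Lyapunov operator, they obtained a frequency domain condition which is sufficient for mean square stability.

Two questions are left open by a result of this type. The first is whether the system settles to a steady state, since mean square stability only bounds the energy. The second is where the true stability boundary lies. In particular, the classical circle criterion needs no bound on the slope of the nonlinearity, and one would like to know whether such a bound is really needed in the quantum case.

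Existing answers concern other settings. Linear systems are well understood; e.g., see \cite{FL}. Moment stability can be analyzed exactly for quadratic couplings whose moment equations close \cite{VP}. Convergence is known for multiphoton damping \cite{ASR} and for classes of Gibbs samplers with detailed balance \cite{BRS}. The paper \cite{EWP} gives sufficient conditions in terms of a Lyapunov operator, and \cite{VPJ} computes the infinitesimal effect of a nonlinear coupling on the invariant state. We know of no earlier necessary and sufficient condition for exponential convergence under a general sector bounded nonlinear coupling.

In this paper, we answer both questions when the nonlinearity depends on position quadratures which are nondemolition variables, in the form (\ref{H}), (\ref{L}) below, and the dissipativity condition of Assumption \ref{A1} holds. This restricts the nominal system more than \cite{PUJ} does. On the other hand, we allow several fields and nonlinearities in several variables, and we assume no smallness, detailed balance or knowledge of the steady state. The main result is that exponential convergence in trace norm is equivalent to the negativity of a single classical Lyapunov exponent. Mean square stability is also characterized exactly. It implies exponential convergence, but the converse fails, so that quadratic Lyapunov operators cannot locate the stability boundary. For identical resonant cavities, we find that no restriction on the size of the slope is needed for one mode, whereas the slope threshold is exactly one for two or more modes.

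The proof represents the quantum evolution as a random weighted composition operator, and it draws on several known ideas. Quantum extensions of classical diffusions are described in \cite{Fag}, and the method of stochastic characteristics is taken from \cite{Kun}. The link between Lyapunov exponents and two-point motions comes from the theory of stochastic flows and synchronization by noise \cite{BS,FGS}. Here the two-point motion carries a complex weight, which describes decoherence. We also adapt an invariant subspace argument of \cite{FK} and the two-norm method of \cite{ITM}. The unstable example uses an identity in the spirit of the Fisher information formula of \cite{BBP}.

Section \ref{sec:systems} defines the class of systems and gives the stochastic representation. Section \ref{sec:main} establishes the necessary and sufficient conditions. Section \ref{sec:robust} applies them to sector bounded perturbations, and Section \ref{sec:cavities} treats identical cavities. Conclusions are given in Section \ref{sec:conclusions}.

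\section{Quantum Systems}\label{sec:systems}
We consider an open quantum system $(S,L,H)$ with $S=I$, having $n$ modes and $m$ vacuum input fields. The Hilbert space is $L^2(\R^n)$, $q$ is the vector of position operators and $p=-i\nabla$. We assume that
\begin{align}
H&=\tfrac12\left(p^TMq+q^TM^Tp\right)+\tfrac12q^TRq,\label{H}\\
L&=L_1+L_2,\qquad L_1=iB^Tp+Nq,\qquad L_2=f(\zeta),\qquad \zeta=Eq.\label{L}
\end{align}
Here $M$, $R=R^T$, $B\in\R^{n\times m}$ and $E\in\R^{n_\zeta\times n}$ are real matrices and $N\in\mathbb{C}^{m\times n}$. The function $f:\R^{n_\zeta}\to\mathbb{C}^m$ is smooth and satisfies the analogues of the three bounds in \cite{PUJ}:
\begin{equation}\label{sector}
|f(z)|^2\le\frac{1}{\gamma^2}|z|^2+\delta_1,\qquad \|Df(z)\|^2\le\delta_2,\qquad \|D^2f(z)\|^2\le\delta_3 .
\end{equation}
We write $\mathcal{W}(\gamma,\delta_2)$ for the set of smooth $f$ which satisfy (\ref{sector}) for some finite $\delta_1$ and $\delta_3$.

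For such a system, the Heisenberg equation for $q$ is closed and is driven by commuting field quadratures. Thus $q$ is a nondemolition variable; e.g., see \cite{TC}. The form (\ref{H}) includes beam splitter and squeezing interactions with suitable phases, and all interactions $q_jq_k$. It excludes terms quadratic in $p$, such as a cavity detuning.

Define
\[
\ell(x)=Nx+f(Ex),\qquad g(x)=\re\ell(x),\qquad b_\pm(x)=\pm Mx-Bg(x).
\]
The following assumption is in force throughout Sections \ref{sec:systems} and \ref{sec:main}. A frequency domain test for it is given in Corollary \ref{C1}.

\begin{assumption}\label{A1}
There exist real symmetric matrices $P_\pm>0$ and a constant $C$ such that $x^TP_\pm b_\pm(x)\le-|x|^2+C$ for both signs and all $x\in\R^n$.
\end{assumption}

We write $\jp{x}=(1+|x|^2)^{1/2}$ and $C_0=\sup_x\|Db_-(x)\|$. The letters $C$ and $c$ denote positive constants which may depend on the system and may change from line to line. A constant $C_t$ may also depend on $t$, and is bounded for bounded $t$. A constant $C_n$ depends only on $n$.

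\subsection{An Associated Classical System}
The stability conditions will be stated in terms of the system
\begin{equation}\label{classical}
dQ_t=b_+(Q_t)dt+B\,dW_t,\qquad \dot\Psi_t=Db_-(Q_t)^T\Psi_t,\qquad\Psi_0=I,
\end{equation}
where $W$ is a standard Wiener process in $\R^m$. The process $Q$ describes the position quadratures, and $\Psi$ describes the amplification of momentum. In general, $\Psi$ is not the linearization of the equation for $Q$. Expectation with $Q_0=y$ is denoted by $\EE_y$.

\begin{lemma}\label{L1}
The pair $(M,B)$ is controllable. For $t>0$, $Q_t$ has a density $\pi_t(y,\cdot)$ which is positive almost everywhere. There is a smooth, strictly positive invariant density $\pi$, and
\begin{equation}\label{erg}
\|\pi_t(y,\cdot)-\pi\|_{L^1}\le C\jp{y}e^{-ct},\qquad
\EE_y\jp{Q_t}^j\le C\left(e^{-ct}\jp{y}^j+1\right),\quad j=1,2.
\end{equation}
\end{lemma}

\noindent{\em Proof:}
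By Assumption \ref{A1}, all solutions of $\dot x=b_\pm(x)$ eventually remain in a fixed ball. If $\xi\ne0$, $\xi^\dagger M=\mu\xi^\dagger$ and $\xi^\dagger B=0$, then $\xi^\dagger x(t)=e^{\pm\mu t}\xi^\dagger x(0)$. Both $\mu$ and $-\mu$ would then have negative real part. Hence $(M,B)$ is controllable.

Since $b_+(x)-Mx$ lies in the range of $B$, Girsanov's theorem shows that the law of $Q_t$ is equivalent to a nondegenerate Gaussian law. For the same reason, the columns of $B$ and their iterated brackets with $b_+$ span $\R^n$ at every point. The transition densities and any invariant density are therefore smooth \cite{Hor}, and $Q$ is strong Feller and irreducible. Assumption \ref{A1} gives a geometric drift inequality for $(1+x^TP_+x)^{j/2}$. This yields the moment bounds and, by \cite{MT}, the existence of $\pi$ and the first bound in (\ref{erg}). Finally, by the strong maximum principle \cite{Bony}, a zero of $\pi$ would propagate along all trajectories of the control system $\dot x=-b_+(x)+Bu$. These reach every point, and so $\pi>0$.
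\hfill$\Box$

Let $\EE_\pi=\int\pi(y)\EE_y\,dy$. We have $|\log\|\Psi_t\||\le C_0t$, and subadditivity allows us to define the top Lyapunov exponent
\begin{equation}\label{lambda}
\lambda=\lim_{t\to\infty}\frac1t\EE_\pi\log\|\Psi_t\|=\inf_{t>0}\frac1t\EE_\pi\log\|\Psi_t\|.
\end{equation}

\subsection{Stochastic Representation}
When the vacuum fields are represented on the space of an $m$-dimensional Wiener process $Y$ with law $\PP$, the joint state vector of the system and the fields satisfies
\begin{equation}\label{sse}
d\psi_t=\Big(-iH-\frac12\sum_{k=1}^m(L)_k^*(L)_k\Big)\psi_t\,dt+(L\psi_t)^TdY_t,
\end{equation}
where $(L)_k$ is the $k$th component of $L$; e.g., see \cite{BHJ}. To solve this equation, let $w(x)=g(x)^T\ell(x)+\frac12\tr M+\frac i2x^TRx$ and define
\[
dZ_t=-b_-(Z_t)dt-B\,dY_t,\qquad d\Theta_t=\ell(Z_t)^T\circ dY_t-w(Z_t)dt,
\]
with $Z_0(y)=y$ and $\Theta_0(y)=0$. Here $\circ$ denotes the Stratonovich integral. Each $Z_t$ is a diffeomorphism of $\R^n$, and we define a random operator $K_t$ by
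\begin{equation}\label{K}
(K_t\psi)(Z_t(y))=e^{\Theta_t(y)}\psi(y).
\end{equation}
We also put
\[
\kappa_t(y)=\|DZ_t(y)^{-1}\|,\qquad
\Gamma_t(y)=\sup_{0<|y'-y|\le1}\frac{|\Theta_t(y')-\Theta_t(y)|}{|y'-y|^{3/4}}.
\]

\begin{lemma}\label{L2}
\begin{enumerate}
\item For $\psi\in C_c^\infty(\R^n)$, $K_t\psi$ is the unique spatially smooth solution of (\ref{sse}) with initial value $\psi$.
\item For each $y$, $|e^{\Theta_t(y)}|^2\det DZ_t(y)\,d\PP$ is a probability measure. Under it, $(Z_s(y),DZ_s(y)^{-T})_{s\le t}$ solves (\ref{classical}) with $Q_0=y$, and so we also denote its expectation by $\EE_y$. If $G(y)\ge0$ depends on $y$ and on the noise up to time $t$, then
\begin{equation}\label{change}
\EE\int\big(|e^{\Theta_t}|^2G\big)(Z_t^{-1}(x))\,dx=\int\EE_yG(y)\,dy.
\end{equation}
\item We have
\begin{equation}\label{Gamma}
\EE_y|\nabla\Theta_t(y)|^2+\EE_y\Gamma_t(y)^2\le C_t\jp{y}^2.
\end{equation}
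Also, there is a deterministic $\eta_t\in(0,1)$ such that $\varrho=|Z_t(y')-Z_t(y)|\le\eta_t$ implies
\begin{equation}\label{distortion}
|y'-y|\le2\kappa_t(y)\varrho\le\tfrac12,\qquad\kappa_t(y')\le2\kappa_t(y).
\end{equation}
\end{enumerate}
\end{lemma}

\noindent{\em Proof:}
Since $(L)_k+(L)_k^*=2g_k$, the Stratonovich drift in (\ref{sse}) is $-iH-g^TL=b_-^T\nabla-w$. Thus (\ref{sse}) is the first order equation
\[
d\psi_t=(b_-^T\nabla-w)\psi_t\,dt+(B^T\nabla\psi_t+\ell\psi_t)^T\circ dY_t.
\]
By the It\^o--Wentzell formula \cite{Kun}, it is equivalent to $d[\psi_t(Z_t)]=\psi_t(Z_t)\circ d\Theta_t$. This proves 1).

Next, $g(Z)^T\circ dY=g^TdY-\frac12\tr(B\,Dg)dt$ and $d\log\det DZ=\tr(M+B\,Dg)dt$. Hence
\[
|e^{\Theta_t}|^2\det DZ_t=\exp\Big(2\int_0^tg(Z_s)^TdY_s-2\int_0^t|g(Z_s)|^2ds\Big).
\]
This is a martingale because the coefficients have linear growth. Under the new measure, $dY=2g(Z(y))dt-dW$ for a Wiener process $W$, which gives (\ref{classical}). The substitution $x=Z_t(y)$ gives (\ref{change}).

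The first two derivatives of $Z_t$ and $Z_t^{-1}$ are bounded by a deterministic $C_t$, and $\kappa_t\ge e^{-C_0t}$. This proves (\ref{distortion}). Now $D\ell$ and $D^2\ell$ are bounded and $|g(x)|+|\nabla w(x)|\le C\jp{x}$. Substituting for $dY$ and using the Burkholder inequality, we obtain
\[
\EE_y|\Theta_t(y')-\Theta_t(y'')|^j\le C_{t,j}\jp{y}^j|y'-y''|^j
\]
for all $j\ge2$ and all $y',y''$ within unit distance of $y$. Fatou's lemma and Kolmogorov's continuity theorem, with $j>4n$, give (\ref{Gamma}).
\hfill$\Box$

By (\ref{change}), $\EE\|K_t\psi\|^2=\|\psi\|^2$ for every $\psi\in L^2(\R^n)$. Also, $K_{t+s}$ is $K_t$ followed by an independent copy of $K_s$. The evolution of the system state is therefore the completely positive, trace preserving semigroup defined by
\[
\T_t\big(|\psi\rangle\langle\phi|\big)=\EE\,|K_t\psi\rangle\langle K_t\phi|.
\]
We write $\mathcal{E}(\rho)=\tr\big(\rho(q^Tq+p^Tp)\big)$ for the energy of a state $\rho$, and $\|\cdot\|_1$ for the trace norm.

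\begin{definition}\label{D1}
The system is {\em mean square stable} if there are $c_1,c_2,c_3>0$ such that
\[
\mathcal{E}(\T_t\rho)\le c_1e^{-c_2t}\mathcal{E}(\rho)+c_3
\]
for all states $\rho$ and all $t\ge0$. It is {\em exponentially stable} if there are a state $\rho_\infty$ and $c_1,c_2>0$ such that
\begin{equation}\label{expstable}
\|\T_t\rho-\rho_\infty\|_1\le c_1e^{-c_2t}\mathcal{E}(\rho)
\end{equation}
for all $\rho$ and all $t\ge0$. It is {\em bounded in probability} if, for every $\rho$ of finite energy, the distributions of $p$ in the states $\T_j\rho$, $j=0,1,\ldots$, form a tight family.
\end{definition}

The first notion is that of \cite{PUJ}, applied to a fixed $f$. States of finite energy are dense and $\T_t$ is a contraction. Hence (\ref{expstable}) implies that $\rho_\infty$ is the only invariant state and that it attracts every state. For the same reason, the tightness in the last definition extends to all initial states.

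\section{Necessary and Sufficient Conditions for Stability}\label{sec:main}
The following theorem is our main result.

\begin{theorem}\label{T1}
Consider the quantum system (\ref{H}), (\ref{L}), (\ref{sector}) and suppose that Assumption \ref{A1} holds.
\begin{enumerate}
\item The system is exponentially stable if and only if $\lambda<0$.
\item If $\lambda>0$, then the system is not bounded in probability.
\item The system is mean square stable if and only if $\sup_y\EE_y\|\Psi_T\|^2<1$ for some $T>0$. In this case, it is also exponentially stable.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas. The first constructs a Lyapunov operator, the second shows that the initial state is forgotten, and the third is used for necessity.

\subsection{A Lyapunov Operator of Fractional Order}
\begin{lemma}\label{L3}
Suppose $\lambda<0$. Then there exist an integer $T\ge1$ and a self-adjoint operator $V\ge I$ with compact inverse such that $\tr(\rho V)\le C\mathcal{E}(\rho)$ for all states $\rho$, and
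\begin{equation}\label{drift}
\EE\|V^{1/2}K_T\psi\|^2\le\tfrac12\|V^{1/2}\psi\|^2+C\|\psi\|^2.
\end{equation}
\end{lemma}

\noindent{\em Proof:}
We first find $s\in(0,\frac12]$ such that, along a sequence of integers $T\to\infty$,
\begin{equation}\label{fractional}
\sup_y\;\jp{y}^{-1}\EE_y\big[\jp{Q_T}\|\Psi_T\|^s\big]\to0.
\end{equation}
Choose an integer $\tau$ with $\EE_\pi\log\|\Psi_\tau\|\le\lambda\tau/2$. For a multiple $t$ of $\tau$, submultiplicativity, the Markov property and (\ref{erg}) give
\[
\EE_y\log\|\Psi_t\|\le\frac{\lambda t}2+C\sum_{i\ge0}\min\big(1,\jp{y}e^{-ci\tau}\big)\le\frac{\lambda t}2+C(1+\log\jp{y}).
\]
If $sC_0t\le1$, then $\|\Psi_t\|^s\le1+s\log\|\Psi_t\|+(sC_0t)^2\le3$. Therefore
\[
\EE_y\big[(1+s\jp{Q_t})\|\Psi_t\|^s\big]\le1+s\Big[\frac{\lambda t}2+C(1+\log\jp{y})+Ce^{-ct}\jp{y}\Big]+(sC_0t)^2.
\]
Fix $t$ so large that the square bracket is at most $\frac12\jp{y}-2$ for all $y$. Then fix $s\le\frac12$ so small that $(sC_0t)^2\le s$. The right hand side is now at most $(1-s)(1+s\jp{y})$. Iterating this inequality proves (\ref{fractional}) along the multiples of $t$.

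For $\psi\in L^2(\R^n)$, define
\begin{gather*}
\mathcal{D}\psi(y)=\int_{|z-y|\le1}\frac{|\psi(z)-\psi(y)|^2}{|z-y|^{n+s}}dz,\qquad
\mathcal{N}(\psi)=\int\jp{y}\mathcal{D}\psi(y)\,dy,\\
{\rm osc}(y,\varrho)=\varrho^{-n}\int_{|z-y|\le\varrho}|\psi(z)-\psi(y)|^2dz.
\end{gather*}
Fix $T$ and omit it from $Z$, $\Theta$, $\kappa$ and $\Gamma$. Let $x=Z(y)$, $x'=Z(y')$ and $\varrho=|x-x'|\le\eta_T$. Consider the ball of radius $4\kappa(y)\varrho$ about $y$ and the ball of radius $4\kappa(y')\varrho$ about $y'$. By (\ref{distortion}), both radii are at most one. Moreover, both balls contain the ball about $y$ of radius $2\min(\kappa(y),\kappa(y'))\varrho$, which is at least a quarter of either radius. Averaging the triangle inequality over this common ball gives
\[
|\psi(y)-\psi(y')|^2\le C_n\big[{\rm osc}(y,4\kappa(y)\varrho)+{\rm osc}(y',4\kappa(y')\varrho)\big].
\]
By symmetry, we may suppose that $\re\Theta(y)\le\re\Theta(y')$. Write
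\[
K_T\psi(x)-K_T\psi(x')=e^{\Theta(y)}\big(\psi(y)-\psi(y')\big)+e^{\Theta(y')}\psi(y')\big(e^{\Theta(y)-\Theta(y')}-1\big).
\]
Since $|e^z-1|^2\le2|z|$ when $\re z\le0$, it follows that
\[
|K_T\psi(x)-K_T\psi(x')|^2\le I(y,\varrho)+I(y',\varrho),
\]
where
\[
I(y,\varrho)=|e^{\Theta(y)}|^2\Big[C_n\,{\rm osc}(y,4\kappa(y)\varrho)+C_T\Gamma(y)\varrho^{3/4}|\psi(y)|^2\Big].
\]

We integrate this bound against $\jp{x}\varrho^{-n-s}dx\,dx'$. The two terms are treated alike because $\jp{x}\le2\jp{x'}$. Rescaling and Fubini's theorem give
\[
\int_{|v|\le\eta_T}{\rm osc}(y,4\kappa(y)|v|)\,|v|^{-n-s}dv\le C_n\kappa(y)^s\mathcal{D}\psi(y),
\]
and $|v|^{3/4-n-s}$ is integrable at the origin. The remaining range $\eta_T<\varrho\le1$ contributes at most $C_T\int\jp{x}|K_T\psi|^2dx$. Using (\ref{change}), (\ref{Gamma}) and (\ref{erg}), we arrive at
\[
\EE\,\mathcal{N}(K_T\psi)\le C_n\int\EE_y\big[\jp{Q_T}\|\Psi_T\|^s\big]\mathcal{D}\psi(y)\,dy+C_T\|\jp{q}\psi\|^2.
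\]
By (\ref{fractional}) and (\ref{erg}), we can fix $T$ so that the first term is at most $\frac12\mathcal{N}(\psi)$ and
\[
\EE\|\jp{q}K_T\psi\|^2=\int|\psi(y)|^2\,\EE_y\jp{Q_T}^2dy\le\tfrac14\|\jp{q}\psi\|^2+C\|\psi\|^2.
\]

Let $V$ be the operator of the closed quadratic form $\mathcal{N}(\psi)+(1+4C_T)\|\jp{q}\psi\|^2$. Then (\ref{drift}) holds. The form controls the $H^{s/2}$ norm and $\|\jp{q}\psi\|$, and so $V^{-1}$ is compact. Finally, for $|v|\le1$,
\[
\int\jp{y}|\psi(y+v)-\psi(y)|^2dy\le3|v|\,\|\nabla\psi\|\,\|\jp{q}\psi\|.
\]
Since $s<1$, this gives $\tr(\rho V)\le C\mathcal{E}(\rho)$.
\hfill$\Box$

\subsection{The Weighted Two-Point Motion}
For an integer $j$, the operator $K_j$ is a product of $j$ independent, identically distributed factors. Its law is unchanged if their order is reversed. Let $(Z^{(i)},\Theta^{(i)})$, $i\ge1$, be independent copies of $(Z_1,\Theta_1)$, which we call blocks. Define
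\[
X_0(x)=x,\qquad X_i=(Z^{(i)})^{-1}\circ X_{i-1},\qquad
h_j(x)=\sqrt{\frac{\pi(X_j(x))}{\pi(x)}}\,\exp\sum_{i=1}^j\Theta^{(i)}(X_i(x)).
\]
Then $K_j$ has the same law as the operator
\begin{equation}\label{reverse}
\sqrt\pi\,u\mapsto\sqrt\pi\,h_j\,(u\circ X_j).
\end{equation}

By (\ref{change}), the measure $\pi(x)|h_j(x)|^2dx\,d\PP$ describes the stationary solution of (\ref{classical}) read backwards. Here $X_i$ corresponds to $Q_{j-i}$ and $DX_j$ corresponds to $\Psi_j^T$. In particular, $\EE|h_j(x)|^2=1$ for almost every $x$. By continuity and Fatou's lemma, $\EE|h_j(x)|^2\le1$ for every $x$.

These measures are thus consistent in $j$, and they define a probability measure $\hat\PP$. Under $\hat\PP$, each $X_i$ has density $\pi$. Given the past, the $i$th block has law $|h_1(x)|^2d\PP$ evaluated at $x=X_{i-1}$. The conditional law $\hat\PP_x$ given $X_0=x$ has density $|h_j(x)|^2$ on the first $j$ blocks. By (\ref{erg}), the law of $(X_0,X_j)$ tends to $\pi\otimes\pi$ exponentially fast in total variation. Hence the stationary sequence $(X_{i-1},Z^{(i)},\Theta^{(i)})$ is mixing. Also, for almost every $x$, the law of $X_j$ under $\hat\PP_x$ tends to $\pi$ in total variation. We call such points $x$ regular.

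\begin{lemma}\label{L4}
Suppose $\lambda<0$. Then $\|\T_t\sigma\|_1\to0$ for every trace class operator $\sigma$ with $\tr\sigma=0$.
\end{lemma}

\noindent{\em Proof:}
By linearity and density, we may take $\sigma=|\psi\rangle\langle\psi|-|\tilde\psi\rangle\langle\tilde\psi|$ for unit vectors $\psi,\tilde\psi\in C_c^\infty$. By Lemma \ref{L3}, the sequence $\T_{jT}\sigma$ is relatively compact in trace norm. Also, $\|\T_t\sigma\|_1$ is nonincreasing. It therefore suffices to show that $\T_j\sigma\to0$ in Hilbert--Schmidt norm.

Put $u=\psi/\sqrt\pi$ and $G_j=h_j\,(u\circ X_j)$. By (\ref{reverse}), the integral kernel of $\T_j(|\psi\rangle\langle\psi|)$ is $\sqrt{\pi(x)\pi(x')}\,r_j(x,x')$, where
\[
r_j(x,x')=\EE\big[G_j(x)\overline{G_j(x')}\big].
\]
We have $|r_j|\le\|u\|_\infty^2$, and $r_j(x,x)=\hat\EE_x|u(X_j)|^2\to1$ for regular $x$. Define $\tilde r_j$ in the same way from $\tilde\psi$, and let $\Delta=\limsup_j|r_j-\tilde r_j|$. By dominated convergence, it suffices to prove that $\Delta_0={\rm ess\,sup}\,\Delta$ is zero. Suppose that $\Delta_0>0$.

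{\em Step 1: There is an open ball $O$ such that $\Delta\le\Delta_0/2$ almost everywhere on $O\times O$.}
Choose an integer $\tau$ with $\hat\EE\log(2\|DX_\tau\|)<0$. By (\ref{distortion}), each group of $\tau$ blocks multiplies a sufficiently small distance by at most twice the norm of its derivative. The ergodic theorem then gives the following for almost every $x_0$, $\hat\PP_{x_0}$-almost surely. There is a finite random $C'$ such that, for all $x$ in a random neighbourhood of $x_0$,
\[
|X_i(x)-X_i(x_0)|\le C'e^{-ci}|x-x_0|\qquad\forall i\ge0.
\]
Let $\Gamma^{(i)}$ be the quantity $\Gamma_1$ of the $i$th block, evaluated at $X_i(x_0)$. Under $\hat\PP$, these variables are identically distributed, and they are integrable by (\ref{Gamma}). Thus $\sum_i\Gamma^{(i)}e^{-3ci/4}<\infty$ almost surely, and hence
\[
\sum_{i\ge1}\big|\Theta^{(i)}(X_i(x))-\Theta^{(i)}(X_i(x_0))\big|\to0\qquad\mbox{as }x\to x_0.
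\]

Fix a regular $x_0$ with these properties and put $\xi_j(x)=G_j(x)/h_j(x_0)$. Since $\psi\in C_c^\infty$ and $\pi$ is continuous and positive, the last two displays give
\[
\sup_j|\xi_j(x)-\xi_j(x_0)|\to0\qquad\mbox{as }x\to x_0,\quad\hat\PP_{x_0}\mbox{-almost surely}.
\]
The variables $\xi_j(x_0)=u(X_j(x_0))$ are uniformly bounded, and $\hat\EE_{x_0}|\xi_j(x)|^2=r_j(x,x)\le\|u\|_\infty^2$. By uniform integrability,
\[
r_j(x,x_0)-r_j(x_0,x_0)=\hat\EE_{x_0}\big[(\xi_j(x)-\xi_j(x_0))\overline{\xi_j(x_0)}\big]\to0
\]
as $x\to x_0$, uniformly in $j$. Now
\[
\EE|G_j(x)-G_j(x_0)|^2=r_j(x,x)+r_j(x_0,x_0)-2\re r_j(x,x_0),
\]
and so the upper limit of this quantity in $j$ tends to zero as $x\to x_0$ through regular points. Hence $\limsup_j|r_j(x,x')-1|$ is arbitrarily small for regular $x,x'$ near $x_0$. The same holds for $\tilde r_j$, which completes this step.

{\em Step 2: For every $(x,x')$, there is a $j$ such that $\PP(X_j(x)\in O,\,X_j(x')\in O)>0$.}
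The map $X_j$ has the law of the time $j$ map of $dX=b_-(X)dt+B\,dY$. This map depends continuously on the path $Y$, and Wiener measure has full support. It is therefore enough to steer two solutions $X,X'$ into $O$ by a common control.

The control can cancel the term $Bg(X)$. By Lemma \ref{L1}, $X$ can thus be moved to any point in any positive time. Whatever the control, the difference $d=X'-X$ satisfies
\[
\dot d=b_-(X+d)-b_-(X),\qquad|\dot d|\le C_0|d|.
\]
Let $v$ minimize $v^TP_-v$ over the closure of the set of reachable differences, and suppose $v\ne0$. Assumption \ref{A1} gives $v^TP_-b_-(kv)\to-\infty$ as $k\to\infty$. Hence there is a point $z=kv$ with
\[
v^TP_-\big(b_-(z+v)-b_-(z)\big)<0.
\]
Reach a difference close to $v$, move $X$ rapidly to $z$, and then apply zero control for a short fixed time. The last operation lowers $d^TP_-d$ by a fixed amount, contradicting minimality. Thus $d$ can be made arbitrarily small. We then move $X$ to the centre of $O$ at the next integer time, which enlarges $d$ by a factor of at most $e^{C_0}$.

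{\em Step 3: A maximum principle.}
Define
\[
\mathcal{P}_j\varphi(x,x')=\EE\big[|h_j(x)h_j(x')|\,\varphi(X_j(x),X_j(x'))\big].
\]
The Cauchy--Schwarz inequality gives $\mathcal{P}_j1\le1$. Since $X_j$ is a diffeomorphism, $\mathcal{P}_j$ preserves inequalities which hold almost everywhere. Independence of the blocks gives $|r_{i+j}-\tilde r_{i+j}|\le\mathcal{P}_j|r_i-\tilde r_i|$, and so $\Delta\le\mathcal{P}_j\Delta$ by the reverse Fatou lemma. By Step 1, almost everywhere,
\[
\Delta\le\Delta_0-\tfrac12\Delta_0\sup_j\mathcal{P}_j1_{O\times O}.
\]
The supremum is lower semicontinuous by Fatou's lemma, and it is positive everywhere by Step 2. Choose a closed ball $\mathcal{B}$ with $\pi(\mathcal{B}^c)\le1/16$. Then for some $\epsilon\in(0,\Delta_0]$, almost everywhere,
\[
\Delta\le\Delta_0-\epsilon+\epsilon1_{(\mathcal{B}\times\mathcal{B})^c}.
\]
We apply $\mathcal{P}_j$ to this inequality and use
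\[
\mathcal{P}_j1_{(\mathcal{B}\times\mathcal{B})^c}(x,x')\le\hat\PP_x(X_j\notin\mathcal{B})^{1/2}+\hat\PP_{x'}(X_j\notin\mathcal{B})^{1/2}.
\]
Letting $j\to\infty$ gives $\Delta\le\Delta_0-\epsilon/2$ almost everywhere, which is a contradiction.
\hfill$\Box$

For $v\in\R^n$, we now regard $d_j(v)=X_j(x+v)-X_j(x)$ as a random variable under $\hat\PP$, with $x=X_0$. Note that $|d_j(v)|\le e^{C_0j}|v|$. The next lemma makes no assumption on the sign of $\lambda$.

\begin{lemma}\label{L5}
Suppose that
\begin{equation}\label{close}
\lim_{v\to0}\,\sup_j\,\hat\EE\min(1,|d_j(v)|)=0.
\end{equation}
Then there is a vector $v\ne0$ such that $\liminf_jj^{-1}\hat\EE\log|d_j(v/j)|\ge\lambda$.
\end{lemma}

\noindent{\em Proof:}
Call a subspace of $\R^n$ invariant if, almost surely, $DZ_1(y)$ preserves it for all $y$. Choose a maximal chain of invariant subspaces. The top exponent of a stationary ergodic sequence of block triangular matrices, bounded together with their inverses, is the largest of the top exponents of the diagonal blocks; e.g., see \cite{FK}. Hence the chain has consecutive members $\mathcal{V}''\subset\mathcal{V}'$ such that $DX_j$ has top exponent $\lambda$ on $\mathcal{V}'/\mathcal{V}''$.

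Let $A_i$ be the map induced on this quotient by the derivative of $(Z^{(i)})^{-1}$ at $X_{i-1}$. Under $\hat\PP$, the recursion $\theta_i=A_i\theta_{i-1}/|A_i\theta_{i-1}|$ defines a Markov chain $(X_i,\theta_i)$. Put $\varphi(x,\theta)=\hat\EE_x\log|A_1\theta|$. We claim that
\begin{equation}\label{allnu}
\int\varphi\,d\nu=\lambda
\end{equation}
for every stationary law $\nu$ of this chain with first marginal $\pi$.

It suffices to consider ergodic $\nu$. Let $\mathcal{S}(x)$ be the preimage in $\mathcal{V}'$ of the span of the support of the conditional law $\nu_x$. Given $X_0$, the vector $\theta_0$ is independent of the first block. Stationarity therefore gives $DX_1\mathcal{S}(X_0)\subset\mathcal{S}(X_1)$. Equality holds because the two dimensions have the same law. In forward time, this reads $DZ_1\mathcal{S}(Q_0)=\mathcal{S}(Q_1)$. For $0<t<1$, it follows that
\[
DZ_t\,\mathcal{S}(Q_0)=DZ_t\,DZ_1^{-1}\mathcal{S}(Q_1).
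\]
The left side depends only on the path of $Q$ on $[0,t]$, and the right side only on the path on $[t,1]$. These paths are conditionally independent given $Q_t$. Hence both sides equal a function of $Q_t$ alone. Its value is within distance $Ct$ of $\mathcal{S}(Q_0)$, where subspaces are compared through their orthogonal projections. The law of $(Q_0,Q_t)$ is equivalent to Lebesgue measure by Lemma \ref{L1}. Thus $\mathcal{S}$ varies by at most $2Ct$ outside a null set.

Letting $t\to0$, we find that $\mathcal{S}$ is constant almost everywhere. It is then an invariant subspace strictly containing $\mathcal{V}''$, and so $\mathcal{S}=\mathcal{V}'$. By the ergodic theorem, for almost every $x$ the quotient therefore has a basis of vectors which almost surely grow at the rate $\int\varphi\,d\nu$. This proves (\ref{allnu}).

Now fix $v\in\mathcal{V}'\setminus\mathcal{V}''$. By the integral form of the mean value theorem, $d_i=d_i(v/j)$ lies in $\mathcal{V}'$, and its class $z_i$ in the quotient satisfies
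\begin{equation}\label{almostlinear}
|z_i-A_iz_{i-1}|\le C\min(1,|d_{i-1}|)\,|z_{i-1}|,\qquad C^{-1}|z_{i-1}|\le|z_i|\le C|z_{i-1}|.
\end{equation}
The lower bound is obtained by applying the mean value theorem to $Z^{(i)}$ in place of its inverse.

Let $\nu_j$ be the average of the laws of $(X_i,z_i/|z_i|)$ over $0\le i<j$. These measures all have first marginal $\pi$, and so they are tight. For the same reason, along a weakly convergent subsequence, the integral of any bounded function which is measurable in $x$ and continuous in $\theta$ converges. The transition operator of the chain maps bounded Lipschitz functions into this class. By (\ref{close}) and (\ref{almostlinear}), it changes their $\nu_j$-integrals by $o(1)$. Hence every limit of $\nu_j$ is stationary. The same two estimates and (\ref{allnu}) now give
\[
\frac1j\hat\EE\log|z_j|=\frac1j\log|z_0|+\int\varphi\,d\nu_j+o(1)\to\lambda.
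\]
Since $|z_j|\le|d_j|$, the lemma follows.
\hfill$\Box$

\subsection{Proof of Theorem \ref{T1}}
\noindent{\em Sufficiency in 1).}
Suppose $\lambda<0$. Take $V$ and $T$ from Lemma \ref{L3}, and put $\|\sigma\|_V=\|V^{1/2}\sigma V^{1/2}\|_1$. Iterating (\ref{drift}) gives a constant $C_1$ such that
\[
\EE\|V^{1/2}K_{jT}\psi\|^2\le2^{-j}\|V^{1/2}\psi\|^2+(C_1-1)\|\psi\|^2.
\]
By the singular value decomposition, we can write $\sigma=\sum_ks_k|\psi_k\rangle\langle\phi_k|$, where $\|V^{1/2}\psi_k\|=\|V^{1/2}\phi_k\|=1$, $s_k\ge0$ and $\sum_ks_k=\|\sigma\|_V$. The Cauchy--Schwarz inequality then gives $\|\T_{jT}\sigma\|_V\le C_1\|\sigma\|_V$.

Let $\Pi$ be the finite rank spectral projection of $V$ for $[1,\Lambda]$. Then $\|\Pi\sigma\Pi\|_V\le\Lambda\|\sigma\|_1$, and
\[
\sigma-\Pi\sigma\Pi=\sum_ks_k\Big(|(I-\Pi)\psi_k\rangle\langle\phi_k|+|\Pi\psi_k\rangle\langle(I-\Pi)\phi_k|\Big).
\]
Each term contains a vector of norm at most $\Lambda^{-1/2}$. It follows that the unit ball of $\|\cdot\|_V$ is relatively compact in trace norm, and that
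\[
\|\T_{jT}\sigma\|_V\le2\sqrt{C_1(2^{-j}+C_1/\Lambda)}\;\|\sigma\|_V+C_1\Lambda\|\sigma\|_1.
\]
Fix $j$ and $\Lambda$ so that the first coefficient is at most $1/(4C_1)$. By Lemma \ref{L4} and compactness, there is an integer $k$ such that $\|\T_{kT}\sigma\|_1\le\|\sigma\|_V/(4C_1\Lambda)$ whenever $\tr\sigma=0$. With $T'=(j+k)T$, we obtain
\[
\|\T_{T'}\sigma\|_V\le\tfrac12\|\sigma\|_V\qquad\mbox{whenever }\tr\sigma=0.
\]

Taking $\sigma=\T_{T'}\rho-\rho$, we see that $\T_{lT'}\rho$ converges as $l\to\infty$ to a state $\rho_\infty$, with error at most $C2^{-l}\tr(\rho V)$. By Lemma \ref{L4}, $\T_{T'}$ has at most one invariant state. Hence $\rho_\infty$ does not depend on $\rho$, and $\T_t\rho_\infty=\rho_\infty$ for all $t$. Contractivity and the bound $\tr(\rho V)\le C\mathcal{E}(\rho)$ now give (\ref{expstable}).

\medskip\noindent{\em Statement 2) and necessity in 1).}
Let $\epsilon(\rho,v)=\tr\big(\rho(2-2\cos v^Tp)\big)$. For a pure state with vector $\phi$, this equals $\|\phi(\cdot+v)-\phi\|^2$. Let $\rho_\xi$ be the pure state with vector $e^{i\xi^Tx}\sqrt{\pi(x)}$. The image of this vector under (\ref{reverse}) is $\phi_\xi=\sqrt\pi\,h_je^{i\xi^TX_j}$, and
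\begin{align*}
\phi_0(x)\big(e^{i\xi^TX_j(x+v)}-e^{i\xi^TX_j(x)}\big)
={}&\big[\phi_\xi(x+v)-\phi_\xi(x)\big]\\
&-e^{i\xi^TX_j(x+v)}\big[\phi_0(x+v)-\phi_0(x)\big].
\end{align*}
Squaring and integrating gives
\[
\hat\EE\big|e^{i\xi^Td_j(v)}-1\big|^2\le2\epsilon(\T_j\rho_\xi,v)+2\epsilon(\T_j\rho_0,v).
\]
We average over the ball $|\xi|\le\Xi$ and denote the average of the states $\rho_\xi$ by $\bar\rho_\Xi$. This yields
\begin{equation}\label{bridge}
\hat\EE\min\big(1,\Xi^2|d_j(v)|^2\big)\le C_n\big[\epsilon(\T_j\bar\rho_\Xi,v)+\epsilon(\T_j\rho_0,v)\big].
\end{equation}

Suppose that the system is bounded in probability. Then (\ref{bridge}) with $\Xi=1$ gives (\ref{close}). Take $v$ from Lemma \ref{L5}. We always have $|d_j(v/j)|\le e^{C_0j}|v|$, and $|d_j(v/j)|\le1$ with probability tending to one. Hence $\lambda\le0$, which proves 2).

Now suppose that (\ref{expstable}) holds. Then the system is bounded in probability, and the same $v$ is available. Put $\Xi_j=e^{c_2j/4}$. For any unit vector $\psi\in C_c^\infty$, comparison with the vector $e^{i\xi^Tx}\psi$ gives
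\[
\|\T_j\rho_\xi-\rho_\infty\|_1\le2\|\psi-\sqrt\pi\|+C(\psi)e^{-c_2j}\jp{\xi}^2.
\]
Thus both $\T_j\bar\rho_{\Xi_j}$ and $\T_j\rho_0$ tend to $\rho_\infty$. Since $\epsilon(\rho_\infty,v/j)\to0$, (\ref{bridge}) shows that $|d_j(v/j)|\le e^{-c_2j/4}$ with probability tending to one. Lemma \ref{L5} now gives $\lambda\le-c_2/4<0$.

\medskip\noindent{\em Statement 3).}
For $\psi\in C_c^\infty$, differentiating (\ref{K}) and using (\ref{change}) gives
\begin{equation}\label{energy}
\EE\|\nabla K_t\psi\|^2=\int\EE_y\big|\Psi_t\big(\nabla\psi(y)+\psi(y)\nabla\Theta_t(y)\big)\big|^2dy.
\end{equation}
Suppose that $\sup_y\EE_y\|\Psi_T\|^2<1$. After replacing $T$ by a multiple, we may assume that this supremum is at most $\frac14$ and that $\EE_y|Q_T|^2\le\frac14|y|^2+C$. By (\ref{Gamma}) and (\ref{energy}),
\[
\EE\|\nabla K_T\psi\|^2\le\tfrac12\|\nabla\psi\|^2+C_T\|\jp{q}\psi\|^2.
\]
Hence $V_2=p^Tp+4C_Tq^Tq$ satisfies $\tr(V_2\T_T\rho)\le\frac12\tr(V_2\rho)+C$. Similarly, $\mathcal{E}(\T_t\rho)\le C\mathcal{E}(\rho)$ for $t\le T$. These bounds extend to all states of finite energy because $C_c^\infty$ is a form core. Together, they give mean square stability.

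Conversely, suppose that the system is mean square stable. Apply Definition \ref{D1} to the vector $e^{ik\theta^Tx}\psi$, where $|\theta|=\|\psi\|=1$. Divide by $k^2$ and let $k\to\infty$. By (\ref{energy}),
\[
\int|\psi(y)|^2\,\EE_y|\Psi_t\theta|^2dy\le c_1e^{-c_2t}.
\]
Since $\psi$ and $\theta$ are arbitrary and the expectation is continuous in $y$, we obtain $\sup_y\EE_y\|\Psi_t\|^2\le nc_1e^{-c_2t}$. Finally, the condition in 3) implies $\lambda<0$ by Jensen's inequality and (\ref{lambda}).
\hfill$\Box$

\section{Sector Bounded Perturbation Coupling Operators}\label{sec:robust}
We first give frequency domain conditions under which Theorem \ref{T1} applies to a whole uncertainty set. Let $F_\pm=\pm M-B\re N$.

\begin{corollary}\label{C1}
Consider the system (\ref{H}), (\ref{L}). Suppose that both matrices $F_\pm$ are Hurwitz and
\begin{equation}\label{sbr}
\left\|E(sI-F_\pm)^{-1}B\right\|_\infty<\gamma.
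\end{equation}
Then Assumption \ref{A1}, and hence Theorem \ref{T1}, holds for every $f\in\mathcal{W}(\gamma,\delta_2)$. If in addition $\sqrt{\delta_2}\,\|E(sI-F_-)^{-1}B\|_\infty<1$, then the system is mean square stable and exponentially stable for every such $f$.
\end{corollary}

\noindent{\em Proof:}
The strict bounded real lemma \cite{ZDG} provides $P_\pm>0$ with
\[
F_\pm^TP_\pm+P_\pm F_\pm+P_\pm BB^TP_\pm+\gamma^{-2}E^TE<0.
\]
Since $b_\pm(x)=F_\pm x-B\re f(Ex)$, completing the square gives $2x^TP_\pm b_\pm(x)\le-c|x|^2+\delta_1$. Rescaling $P_\pm$ gives Assumption \ref{A1}. Under the additional condition, the same lemma applied to the transposed system provides a common strict quadratic Lyapunov function for the matrices $(F_--B\Delta E)^T$ with $\|\Delta\|^2\le\delta_2$. Thus $\|\Psi_t\|\le Ce^{-ct}$, and statement 3) of Theorem \ref{T1} applies.
\hfill$\Box$

For a single mode, the exact condition can be written in closed form.

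\begin{corollary}\label{C2}
Consider the system (\ref{H}), (\ref{L}), (\ref{sector}) with $n=m=1$ and $B=1$, and suppose that Assumption \ref{A1} holds. Then the system is exponentially stable if and only if
\[
M+\int b_+(x)^2\pi(x)\,dx>0,\qquad\mbox{where }\;\pi(x)\propto\exp\Big(2\int_0^xb_+(z)dz\Big).
\]
In particular, it is exponentially stable whenever $M\ge0$.
\end{corollary}

\noindent{\em Proof:}
Here $\Psi$ is scalar, $b_-'=b_+'-2M$ and $\pi'=2b_+\pi$. Integration by parts gives
\[
\lambda=\int b_-'\pi\,dx=-2M-2\int b_+^2\pi\,dx.
\]
\hfill$\Box$

This corollary shows that the two notions of stability differ. Take $M=0$ and a smooth $g$ with $g(x)=-x$ on $[-1,1]$ and $g(x)=x$ for large $|x|$. The system is then exponentially stable. The function $\varphi=(1-x^2)e^{-x^2}$ satisfies $\frac12\varphi''+x\varphi'+2\varphi=x^2e^{-x^2}\ge0$. Hence $e^{2t}\varphi(Q_t)$, stopped at the exit time $\tau$ from $(-1,1)$, is a submartingale. Starting from $Q_0=0$, we obtain
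\[
\EE_0\Psi_t^2\ge e^{2t}\,\EE_01_{\{\tau>t\}}\ge1\qquad\forall t\ge0.
\]
By Theorem \ref{T1}, the system is not mean square stable.

Theorem \ref{T1} also applies to $H=0$ and $L=ip+\nabla U(q)$, where $U$ is real and smooth, has bounded second and third derivatives, and satisfies $x^T\nabla U\ge c|x|^2-C$. These coupling operators factorize the Witten Laplacian and annihilate the vector $e^{-U}$, which is used for sampling in \cite{LDCL}. This pure state is exponentially stable if and only if the Langevin flow $dQ=-\nabla U(Q)dt+dW$ has a negative top Lyapunov exponent. Note that $\lambda\le-\int\lambda_{\min}[\nabla^2U]\,\pi\,dx$, where $\pi\propto e^{-2U}$. If all global minima of $U$ are nondegenerate, the condition therefore holds with $\beta U$ in place of $U$ for all large $\beta$. No convexity is required.

\section{The Case of Identical Cavities}\label{sec:cavities}
We now take the nominal system to be $n$ identical resonant cavities, each coupled to its own field:
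\begin{equation}\label{cavities}
H=0,\qquad L=q+ip+f(q).
\end{equation}
Here $F_\pm=-I$, and (\ref{sbr}) reduces to $\gamma>1$. For this system, the robust stability problem can be solved exactly.

\begin{theorem}\label{T2}
Let $\gamma>1$ and $\delta_2\ge0$. The system (\ref{cavities}) is exponentially stable for every $f\in\mathcal{W}(\gamma,\delta_2)$ if and only if $n=1$ or $\delta_2\le1$. If $n\ge2$ and $\delta_2>1$, there is a bounded real $f\in\mathcal{W}(\gamma,\delta_2)$ for which the system is not bounded in probability.
\end{theorem}

The destabilizing perturbation is built from a vortex. Let $n=2$ and $r=|x|$, and let $J$ be the anticlockwise rotation through a right angle. Fix a smooth function $\Omega_0$ supported in $(\frac12,3)$ with $\Omega_0(r)=-r^{-4}$ on $[1,2]$. Consider
\begin{equation}\label{vortex}
g(x)=u(r)x-\Omega(r)Jx,\qquad\Omega=\omega\Omega_0,
\end{equation}
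where $u$ is smooth and nondecreasing, equal to one on $[0,3]$, and constant for large $r$.

\begin{lemma}\label{L6}
There is an $\omega>0$ such that, for every such $u$, the system (\ref{classical}) with $M=0$, $B=I$ and $g$ as in (\ref{vortex}) satisfies
\[
\lambda\ge3-\frac12\int\dv g\,d\pi.
\]
\end{lemma}

\noindent{\em Proof:}
The rotational part of $g$ preserves radial densities, and so $\pi\propto\exp(-2\int_0^rsu(s)ds)$. Write a solution $\Psi_tv_0$ in the polar frame at $Q_t$ as a complex number $v=v_r+iv_\phi$. The polar angle satisfies $d\phi=\Omega\,dt+r^{-1}dW'$, where $W'$ is independent of the radial motion. Hence
\[
dv=(\alpha v+\beta\bar v)dt-ir^{-1}v\circ dW',
\]
where the real linear map $v\mapsto\alpha(r)v+\beta(r)\bar v$ has the matrix
\[
-Dg^T-\Omega J=\begin{bmatrix}-(ru)'&2\Omega+r\Omega'\\-2\Omega&-u\end{bmatrix}.
\]
The functions $\alpha$ and $\beta$ are bounded, and $\re\alpha=-\frac12\dv g$. On $[1,2]$, we have $\alpha=-1$ and $\beta=2i\omega r^{-4}$.

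By the Krylov--Bogolyubov argument, $Q_t$ and the direction of $\Psi_tv_0$ have a joint stationary law. Let $\mu_k(r)$ be the conditional mean of $(\bar v/v)^k$ given $r$ under this law. Thus $\mu_0=1$ and $|\mu_k|\le1$. Put $a_k=\re\int\beta\bar\mu_k\mu_{k+1}\,d\pi$. Averaging $\frac d{dt}\log|v|=\re(\alpha+\beta\bar v/v)$ gives
\[
\lambda\ge a_0-\frac12\int\dv g\,d\pi.
\]

The radial generator $\mathcal{A}=\frac12\partial_r^2+(\frac1{2r}-ru)\partial_r$ is symmetric with respect to $\pi$. Testing stationarity with $\varphi(r)(\bar v/v)^k$, where $\varphi\in C_c^\infty(0,\infty)$, therefore gives
\begin{equation}\label{moments}
\mathcal{A}\mu_k-\frac{2k^2}{r^2}\mu_k+k\big[(\bar\alpha-\alpha)\mu_k+\bar\beta\mu_{k-1}-\beta\mu_{k+1}\big]=0,\qquad k\ge1,
\end{equation}
in the sense of distributions. In particular, the $\mu_k$ are smooth on $(0,\infty)$. Since we are in the plane, there are cutoff functions $\chi\in C_c^\infty(0,\infty)$ increasing to one with $\int(\chi')^2d\pi\to0$. Multiply (\ref{moments}) by $\chi^2\bar\mu_k/k$, integrate by parts and take real parts. The term containing $\chi'$ is bounded by $\|\chi'\|\,\|\chi\mu_k'\|/k$, with norms in $L^2(\pi)$. Hence $\mu_k'\in L^2(\pi)$, and in the limit,
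\[
\frac1{2k}\int|\mu_k'|^2d\pi+2k\int\frac{|\mu_k|^2}{r^2}d\pi=a_{k-1}-a_k.
\]
The $a_k$ are bounded, and so summation shows that $\mu_k\to0$ almost everywhere. Thus $a_k\to0$, and
\begin{equation}\label{a0}
a_0\ge\sum_{k\ge1}2k\int\frac{|\mu_k|^2}{r^2}d\pi.
\end{equation}

On $1\le r\le2$, the density $\pi$ is a multiple of $e^{-r^2}$. The multiple is bounded below independently of $u$, because $u\ge1$. Fix a nonzero $\varphi\ge0$ in $C_c^\infty(1,2)$, and let $m_k$ be the mean of $\mu_k$ with respect to the weight $r^{-4}\varphi\,d\pi$. Testing (\ref{moments}) with $\varphi$ gives $|m_{k-1}+m_{k+1}|\le Ck/\omega$. Since $m_0=1$, it follows that $m_{2j}\to(-1)^j$ as $\omega\to\infty$, uniformly in $u$. By the Cauchy--Schwarz inequality, the $k$th term in (\ref{a0}) is at least $ck|m_k|^2$, with $c$ independent of $u$ and $\omega$. Hence $a_0\ge3$ for all $u$ when $\omega$ is large.
\hfill$\Box$

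\medskip\noindent{\em Proof of Theorem \ref{T2}.}
Assumption \ref{A1} holds by Corollary \ref{C1}, and the case $n=1$ follows from Corollary \ref{C2}.

Suppose $\delta_2\le1$. Then the symmetric part of $Dg=I+\re Df$ is positive semidefinite, and so $\|\Psi_t\|\le1$. No $v\ne0$ satisfies $v^TDg(x)v=0$ for all $x$, because the sector bound gives $v^Tg(kv)\to\infty$ as $k\to\infty$. Hence there are points $z_1,\ldots,z_l$ such that $\sum_iDg(z_i)$ has a positive definite symmetric part. For small $\tau$, the product of the matrices $e^{-\tau Dg(z_i)^T}$ then has norm less than one. With positive probability, $Q$ stays close to each $z_i$ in turn for a time close to $\tau$. Thus $\|\Psi_{l\tau}\|<1$ with positive probability. By (\ref{lambda}), $\lambda<0$, and Theorem \ref{T1} gives exponential stability.

Now suppose $\delta_2>1$ and $n=2$. Fix $\omega$ as in Lemma \ref{L6}. This determines the field (\ref{vortex}) on $r\le3$. Choose $\Lambda>1$ so that $\Lambda^{-2}\|Dg\|\le\sqrt{\delta_2}-1$ on this disc. Let $u$ equal one on $[0,r_0]$, where $r_0\ge3$, and then increase to the constant $\Lambda^2$ so slowly that $ru'\le\Lambda^2$. Then $\dv g=2u+ru'$ equals $2$ for $r\le r_0$ and is at most $3\Lambda^2$ everywhere. For large $r_0$, we therefore have $\int\dv g\,d\pi\le4$, and so $\lambda\ge1$.

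Define
\[
f(x)=\Lambda^{-1}g(x/\Lambda)-x.
\]
This function is real, smooth and compactly supported. For $|x|\le3\Lambda$, the choice of $\Lambda$ gives $\|Df\|\le\sqrt{\delta_2}$. Elsewhere, $Df$ is symmetric with eigenvalues $\Lambda^{-2}u-1$ and $\Lambda^{-2}(ru)'-1$, which lie in $[-1,1]$. Thus $f\in\mathcal{W}(\gamma,\delta_2)$. The position process for this $f$ is $\Lambda Q_{t/\Lambda^2}$, and the corresponding exponent is $\lambda/\Lambda^2>0$. For $n>2$, we let the same perturbation act on the first two modes, and the exponent remains positive. Theorem \ref{T1} completes the proof.
\hfill$\Box$

\section{Conclusions}\label{sec:conclusions}
We have studied quantum systems of the nondemolition form (\ref{H}), (\ref{L}) with a nonlinear coupling operator satisfying (\ref{sector}). Under Assumption \ref{A1}, exponential convergence to a unique steady state is equivalent to the negativity of a classical Lyapunov exponent, and mean square stability is equivalent to the corresponding second moment condition. For identical resonant cavities with $\gamma>1$, this gives the exact slope threshold for robust exponential stability.

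We have not obtained convergence rates which are uniform over the uncertainty set, and we have not decided when slower convergence occurs at $\lambda=0$. A further problem is to find exact conditions for nominal systems, such as detuned cavities, in which the argument of the nonlinearity does not commute with itself at different times.

\end{document}
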